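# A Sharp Threshold for Regularized Least-Squares with Analytic Dot-product Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the learning rate of regularized least-squares with a dot-product kernel whose Taylor coefficients decay geometrically, for every source exponent $0<\beta\le2$. The input density on the sphere $S^{d-1}$ is only assumed bounded from above. The rate changes at a threshold $\beta_*\in(0,1)$, the best exponent in a Remez-type inequality. For $\beta>\beta_*$, the squared error from $\ell$ examples is of order $\log(\ell)^{d-1}/\ell$, with the exact minimax constant. For $\beta\le\beta_*$, the worst-case squared error is $\ell^{-\beta/\beta_*+o(1)}$ under the best tuning. The exponent previously known for $\beta<1$ was $\beta$.

## Introduction

Dot-product kernels on the sphere,

$$K(x,y)=\sum_{m\ge0}b_m\langle x,y\rangle^m,\qquad b_m\ge0,\quad \sum_m b_m<\infty, \tag{1}$$

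arise in learning from normalized data and in the study of deep networks. Scetbon and Harchaoui [16] related the decay of $(b_m)$ to the eigenvalues of the integral operator, and deduced learning rates for regularized least-squares (RLS). Their main theorem [16, Theorem 3.1] assumes $b_m=O(r^m)$ with $r<1$, an upper bound $\omega$ on the input density, and a source condition of exponent $\beta$. Its rate is optimal in order for $\beta>1$. It loses a logarithmic factor at $\beta=1$, and it falls to $\log(\ell)^{d-1}\ell^{-\beta}$ in the misspecified case $\beta<1$.

We show that the same estimator, under the same assumptions, does strictly better for every $\beta\le1$, and we find the exact exponent. The reason lies in the eigenfunctions. An upper bound on the density forces the inputs to occupy a fraction $1/\omega$ of the sphere, and an analytic function that is small on such a set is small everywhere, to a fractional power. This power defines a number $\beta_*=\beta_*(d,r,\omega)<1$, and *the exponent of RLS is $\min(1,\beta/\beta_*)$*. In particular, the density bound affects the exponent of the rate.

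| Source exponent | Bound in [16] | Bound proved here | Sharpness |
|---|---|---|---|
| $1<\beta\le2$ | $C\log(\ell)^{d-1}/\ell$ | $(1+o(1))\mathcal R_\ell$ | exact constant |
| $\beta=1$ | $C\log(\ell)^{s}/\ell$, $s>d-1$ | $(1+o(1))\mathcal R_\ell$ | exact constant |
| $\beta_*<\beta<1$ | $C\log(\ell)^{d-1}/\ell^{\beta}$ | $(1+o(1))\mathcal R_\ell$ | exact constant |
| $0<\beta\le\beta_*$ | $C\log(\ell)^{d-1}/\ell^{\beta}$ | $\log(\ell)^{d+3}/\ell^{\beta/\beta_*}$ | exact exponent |

*Table 1: Squared error of RLS in the geometric regime. The quantity $\mathcal R_\ell\asymp\log(\ell)^{d-1}/\ell$ is defined in (6).*

Sec. 1 fixes notation. Sec. 2 defines the threshold and gives the spectral estimates. Sec. 3 contains the statistical results of Table 1, and Sec. 4 applies them to compositional kernels. The proofs are in the Appendix.

**Related work.** The closest results come from three areas.

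*Dot-product kernels.* Eigenvalue estimates in terms of $(b_m)$ appear in [1, 16, 15], and estimates for ReLU kernels in [3]. Dommel and Pichler [9] bound the eigenfunctions of the Gaussian kernel. We need a pointwise estimate that has the sharp exponent and is uniform over input distributions that may vanish on large sets.

*Regularized least-squares.* The well-specified case is treated in [5], and in [8] for exponentially decaying eigenvalues. Exact constants for analytic classes in Gaussian noise are classical; see [11]. In the misspecified case, the best general results [17, 10, 19] assume an embedding into $L_\infty$ of some order $\alpha\le1$. For eigenvalues $O(i^{-1/p})$, Fischer and Steinwart [10] obtain the exponent $\beta/\max(\beta+p,\alpha)$, and leave optimality open for $\beta<\alpha$. Zhang, Li and Lin [19] remove the boundedness of the target and prove optimality for $\beta+p>\alpha$. They verify the embedding for dot-product kernels with polynomial decay and uniform inputs. For the model of [16], the only order previously available was, to our knowledge, $\alpha=1$. Once Theorem 2.1 is known, our upper bounds follow the scheme of these works. The main contributions are that theorem, the identification of the threshold, and the matching lower bounds below it.

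*Analytic continuation.* Propagation of smallness from sets of positive measure is classical; see [14] for a convenient form. Power laws for extrapolation from a fixed set are studied in [7, 12]. Tikhonov and Yuditskii [18] proved that an arc is extremal in the Remez inequality for trigonometric polynomials. We use an analogue for a strip, which we derive from Baernstein's star function [2].

## 1. Dot-product Kernels and their Complex Extension

**Integral operator.** Let $d\ge2$, let $S=S^{d-1}$, and let $\mu$ be the uniform probability measure on $S$. We write $\|f\|_\nu$ for the $L_2(\nu)$ norm and $\|f\|_E=\sup_E|f|$ for a set $E$. Let $H$ be the reproducing kernel Hilbert space of (1).

For $\omega>1$, let $\mathcal W_\omega$ be the set of probability measures $\nu$ with $d\nu/d\mu<\omega$. This is the class of [16], up to the normalization of the surface measure. The integral operator $T_\nu$ of $K$ on $L_2(\nu)$ has positive eigenvalues $(\eta_i)$ with orthonormal eigenfunctions $(e_i)$. Its effective dimension is $\mathrm{df}_\nu(\lambda)=\sum_i\eta_i/(\eta_i+\lambda)$.

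**Spherical harmonics.** We refer to [6] for the standard facts. The dimension $N_m$ of the space of harmonics of degree $m$ satisfies

$$N_m=O(m^{d-2}),\qquad \sum_{m\le n}N_m=\frac{2n^{d-1}}{(d-1)!}+O(n^{d-2}).$$

The operator $T_\mu$ acts on this space as multiplication by

$$\lambda_m=\sum_{s\ge0}c_{m,s}\,b_{m+2s}, \tag{2}$$

where the numbers $c_{m,s}>0$ do not depend on the kernel [1]. If $f$ has harmonic components $f_m$, then $\|f\|_H^2=\sum_m\|f_m\|_\mu^2/\lambda_m$.

**Geometric regime.** Fix $0<r<1$ and put $a=\frac12\operatorname{arccosh}(1/r)$. We use two conditions:

$$\text{(A1)}\quad b_m=O(r^m),\qquad\qquad \text{(A2)}\quad \liminf_{m\to\infty}b_m^{1/m}\ge r .$$

Condition (A1) is the hypothesis of [16, Theorem 3.1]. Condition (A2) is needed only for lower bounds. Both hold when $b_m\asymp r^m$.

The relevant complex neighborhood of the sphere is

$$\Omega=\Big\{z\in\mathbb C^d:\ \sum_jz_j^2=1,\ \ \sum_j|z_j|^2\le 1/r\Big\}.$$

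It consists of the points $x\cosh s+iy\sinh s$ with $x,y$ real orthonormal and $0\le s\le a$. Each great circle $\zeta\mapsto x\cos\zeta+y\sin\zeta$ maps the strip $|\operatorname{Im}\zeta|\le a$ into $\Omega$.

Constants $c,C>0$ may depend on the kernel and on fixed parameters. They never depend on the distribution within the class under study, on $\lambda$, on $\ell$, or on the confidence level.

## 2. Spectral Estimates for Dot-product Kernels on the Sphere

**Eigenvalue decay.** When $b_m\asymp r^m$, the bounds of [16] place $\lambda_m$ between constant multiples of $(r/4)^m$ and $r^m$. The true base is $e^{-2a}=r/(1+\sqrt{1-r^2})$. This is the classical Bernstein-ellipse rate, and we record it in the form we need. See Appendix B.1 for the proof.

**Proposition 2.1.** *Under (A1), $\lambda_m\le Ce^{-2am}$, and for all $\nu\in\mathcal W_\omega$ and $0<\lambda\le e^{-1}$,*

$$\mathrm{df}_\nu(\lambda)\le\frac{2}{(d-1)!}\Big(\frac{\log(1/\lambda)}{2a}\Big)^{d-1}+C\log(1/\lambda)^{d-2}.$$

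*Under (A2), every $\lambda_m$ is positive and $\liminf\lambda_m^{1/m}\ge e^{-2a}$.*

**The threshold.** For $0<p<1$, let $\alpha(p)$ be the least $\alpha\in[0,1]$ such that

$$\|P\|_S\le\|P\|_\Omega^{\alpha}\,\|P\|_E^{1-\alpha} \tag{3}$$

for all complex polynomials $P$ on $\mathbb C^d$, of any degree, and all closed $E\subset S$ with $\mu(E)\ge p$. We define

$$\beta_*=\beta_*(d,r,\omega):=\alpha(1/\omega).$$

This number can be estimated by a harmonic measure in the plane. Let $v_{a,p}$ be the continuous $2\pi$-periodic function on $|\operatorname{Im}\zeta|\le a$ that equals $1$ on the two boundary lines, vanishes on $[\pi(1-p),\pi(1+p)]+2\pi\mathbb Z$, and is harmonic elsewhere. Put $A(a,p)=v_{a,p}(0)$. Explicitly,

$$A(a,p)=\frac{\int_0^s[(s-t)(1-t)(1-k^2t)]^{-1/2}\,dt}{\int_{-\infty}^s[(s-t)(1-t)(1-k^2t)]^{-1/2}\,dt}. \tag{4}$$

Here $k$ is the elliptic modulus whose complete integrals satisfy $\mathbf K'/\mathbf K=a/\pi$, and $s=\operatorname{sn}^2((1-p)\mathbf K,k)$. Finally, define $p_d\in(0,1)$ by $\mu\{x:|x_1|\le\sin(\pi p_d/2)\}=1/\omega$. See Appendix A.2 for the proof of the next result.

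**Proposition 2.2.** *If $d=2$, then $\beta_*=A(a,1/\omega)$. In every dimension,*

$$0<A(2a,p_d)\le\beta_*\le A(a,p_d)<1.$$

*With the other parameters fixed, $\beta_*\to0$ as $r\to0$ or as $\omega\to1$, and $\beta_*\to1$ as $r\to1$. For $\omega\ge2$ we have $1-\beta_*\asymp1/\log(\omega d)$, with constants depending only on $r$.*

**Pointwise effective dimension.** Let $K_x=K(x,\cdot)$, and let $C_\nu=\int K_x\otimes K_x\,d\nu(x)$ act on $H$. The effective dimension is the $\nu$-average of $\langle K_x,(C_\nu+\lambda)^{-1}K_x\rangle_H$. The supremum of this function over $x\in S$ is

$$\Lambda_\nu(\lambda)=\sup\big\{\|f\|_S^2:\ f\in H,\ \|f\|_\nu^2+\lambda\|f\|_H^2\le1\big\}. \tag{5}$$

Boundedness of the kernel gives only $\Lambda_\nu(\lambda)\le C/\lambda$, which is the estimate behind the rates of [16]. The worst-case exponent is in fact $\beta_*$. See Appendices B.2 and B.3 for the proof.

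**Theorem 2.1.** *Under (A1), for all $\nu\in\mathcal W_\omega$ and $0<\lambda\le e^{-1}$,*

$$\Lambda_\nu(\lambda)\le C\lambda^{-\beta_*}\log(1/\lambda)^2 .$$

*Under (A2), for each $0<\gamma<\beta_*$ there are $\nu\in\mathcal W_\omega$ and $c>0$ such that $\Lambda_\nu(\lambda)\ge c\lambda^{-\gamma}$ for all $0<\lambda\le e^{-1}$.*

## 3. Sharp Statistical Bounds for RLS

**Learning from data.** Let $\mathbf z=(x_i,y_i)_{i\le\ell}$ be an independent sample from a distribution $\rho$ on $S\times\mathbb R$, with marginal $\nu$ and regression function $f_\rho$. The RLS estimator is

$$f_{\mathbf z,\lambda}=\operatorname*{argmin}_{f\in H}\ \frac1\ell\sum_{i=1}^\ell(f(x_i)-y_i)^2+\lambda\|f\|_H^2 .$$

**Assumptions 3.1.** *Fix $B,B_\infty,\sigma,L>0$, $\omega>1$ and $0<\beta\le2$. Let $\mathcal G^+_{\omega,\beta}$ be the set of distributions $\rho$ such that:*

1. *$\nu\in\mathcal W_\omega$;*
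2. *$f_\rho=T_\nu^{\beta/2}g$ for some $g$ with $\|g\|_\nu^2\le B$;*
3. *$\mathbb E[|y-f_\rho(x)|^m\mid x]\le\frac12m!\,\sigma^2L^{m-2}$ almost surely, for all integers $m\ge2$.*

*Let $\mathcal G_{\omega,\beta}$ be the subset on which $\|f_\rho\|^2_{L_\infty(\nu)}\le B_\infty$.*

The class of [16] is $\mathcal G_{\omega,\beta}$. Our upper bounds hold on the larger class $\mathcal G^+_{\omega,\beta}$. We say that an event holds *with high probability* on a class if the infimum of its $\rho^\ell$-probability over the class tends to $1$ as $\ell\to\infty$. Put

$$\mathcal R_\ell=\frac{2\sigma^2}{(d-1)!\,\ell}\left(\frac{\log\ell}{\beta\operatorname{arccosh}(1/r)}\right)^{d-1}. \tag{6}$$

**Geometric case.** The following theorem improves [16, Theorem 3.1] in each of its three cases. See Appendix C.1 for the proof.

**Theorem 3.1.** *Assume (A1).*

*(a) Let $\beta_*<\beta\le2$ and $\lambda_\ell=\ell^{-1/\beta}$. For each $\varepsilon>0$, with high probability on $\mathcal G^+_{\omega,\beta}$,*

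$$\|f_{\mathbf z,\lambda_\ell}-f_\rho\|_\nu^2\le(1+\varepsilon)\mathcal R_\ell .$$

*Moreover, there are $c,C,\ell_0>0$ such that, for all $\rho\in\mathcal G^+_{\omega,\beta}$, $\ell\ge\ell_0$ and $1\le\tau\le\ell^c$, the squared error is at most $C\tau^2\log(\ell)^{d-1}/\ell$ with probability at least $1-6e^{-\tau}$.*

*(b) Let $0<\beta\le\beta_*$ and $\lambda_\ell=(\log(\ell)^{d+2}/\ell)^{1/\beta_*}$. With high probability on $\mathcal G^+_{\omega,\beta}$,*

$$\|f_{\mathbf z,\lambda_\ell}-f_\rho\|_\nu^2\le\log(\ell)^{d+3}\,\ell^{-\beta/\beta_*}.$$

The constant, the threshold and the exponent are all sharp. In the next statement, $\inf_{f_{\mathbf z}}$ ranges over all measurable learning methods. See Appendix C.2 for the proof.

**Theorem 3.2.** *Assume (A2), and let $\varepsilon>0$.*

*(a) If $L\ge\sigma$, so that Gaussian noise of variance $\sigma^2$ is allowed, then for every $0<\beta\le2$,*

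$$\lim_{\ell\to\infty}\ \inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathcal G_{\omega,\beta}}\rho^\ell\big(\|f_{\mathbf z}-f_\rho\|_\nu^2\ge(1-\varepsilon)\mathcal R_\ell\big)=1 .$$

*(b) If $\beta<\beta_*$, then*

$$\lim_{\ell\to\infty}\ \inf_{f_{\mathbf z}}\ \sup_{\rho\in\mathcal G^+_{\omega,\beta}}\rho^\ell\big(\|f_{\mathbf z}-f_\rho\|_\nu^2\ge\ell^{-\beta/\beta_*-\varepsilon}\big)=1 .$$

*(c) If $\beta<\beta_*$ and (A1) also holds, then*

$$\lim_{\ell\to\infty}\ \sup_{\rho\in\mathcal G_{\omega,\beta}}\rho^\ell\Big(\inf_{\lambda>0}\|f_{\mathbf z,\lambda}-f_\rho\|_\nu^2\ge\ell^{-\beta/\beta_*-\varepsilon}\Big)=1 .$$

If $L<\sigma$, part (a) applies with $L$ in place of $\sigma$. Hence, under (A1) and (A2), the exponent $\min(1,\beta/\beta_*)$ is minimax on $\mathcal G^+_{\omega,\beta}$ for every $\beta$. It is also the exact exponent of RLS on $\mathcal G_{\omega,\beta}$, even if $\lambda$ is chosen with knowledge of the sample and the target.

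Part (c) is a statement about RLS. Methods that truncate their predictions at a known bound on $f_\rho$, such as that of [13, Theorem 11.3], are not subject to it.

**Super-geometric and polynomial cases.** Letting $r\to0$ and $r\to1$ gives results in the other two regimes of [16]. See Appendix C.3 for the proof.

**Corollary 3.1.** *(i) Suppose $b_m/b_{m-1}=O(m^{-\delta})$ for some $\delta>0$. Then, for every $0<\beta\le2$, the last assertion of Theorem 3.1(a) holds with the bound*

$$\frac{C\tau^2}{\ell}\Big(\frac{\log\ell}{\log\log\ell}\Big)^{d-1}.$$

*(ii) Suppose $b_m^{1/m}\to1$ and $\beta<1$. Then Theorem 3.2(b) holds with the lower bound $\ell^{-\beta-\varepsilon}$.*

Part (i) replaces the factor $\ell^{-\beta}$ obtained in [16] for $\beta<1$ by $\ell^{-1}$. Part (ii) shows that, on $\mathcal G^+_{\omega,\beta}$, no gain over the exponent $\beta$ is possible when the coefficients decay subexponentially.

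## 4. Examples related to deep networks

**Smooth multi-layer perceptrons.** A network with entire activations lies in the space of a kernel $f_N\circ\dots\circ f_1(\langle x,y\rangle)$, where the $f_j$ are entire with nonnegative coefficients [16, Proposition 4.1]. Such a kernel satisfies (A1) for every $r$. By Proposition 2.2 and Theorem 3.1, RLS then has squared error $O(\log(\ell)^{d-1}/\ell)$ at every fixed depth, for all $0<\beta\le2$ and all $\omega$.

**Convergence rates and depth.** The situation differs when the composed function has a singularity. Consider $f(t)=1/(2-t)$, whose iterates were used in [20] to model fully connected networks. By induction,

$$f^{\circ N}(t)=\frac{N-(N-1)t}{N+1-Nt},\qquad b_m=\frac1{N(N+1)}\Big(\frac N{N+1}\Big)^m\quad(m\ge1).$$

Thus (A1) and (A2) hold with $r=N/(N+1)$.

For $\beta\ge1$, depth changes only the constant in (6), which grows like $N^{(d-1)/2}$. Now fix $\beta<1$, and take $\omega$ so close to $1$ that $\beta_*<\beta$ when $N=1$. The exponent of RLS on the class attached to the kernel is then $1$ at depth one, and it tends to $\beta$ as $N\to\infty$. Depth can therefore change the exponent although the kernel stays in the geometric regime.

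**Conclusion.** In the geometric regime, the eigenvalues determine the optimal constant above a threshold $\beta_*<1$, and analytic continuation determines the exponent below it. The threshold is characterized by (3) in every dimension. We have evaluated it for $d=2$ and given explicit two-sided bounds for $d\ge3$.

# Appendix

**Outline.** Appendix A studies the exponent in (3). Appendix B transfers this information to the kernel and constructs the polynomials used in the lower bounds. Appendix C proves the statistical results.

## A. The Threshold

Inequality (3) is trivial if $\|P\|_E=\|P\|_\Omega$. It is also trivial if $\|P\|_E=0$, since $P$ then vanishes on $S$. In the remaining case we put

$$u=\max\left(0,\ \frac{\log(|P|/\|P\|_E)}{\log(\|P\|_\Omega/\|P\|_E)}\right), \tag{7}$$

and (3) says that $u\le\alpha$ on $S$. Along a complexified great circle, $u$ is a continuous, $2\pi$-periodic, subharmonic function of $\zeta\in\mathbb C$. It satisfies $0\le u\le1$ for $|\operatorname{Im}\zeta|\le a$, and it vanishes at the points of $E$.

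### A.1 Continuity in the measure of the set

**Lemma 1.** *Let $c_a=\max(1,4\pi/a)$. For $0<p'<p<1$,*

$$\alpha(p)\le\alpha(p')\le\alpha(p)+2\sqrt{\frac{c_a(p-p')}{p'(1-p)}} .$$

*Proof.* The first inequality is immediate. For the second, we combine a Beurling-type estimate with a growth-of-measure argument in the spirit of Krylov and Safonov. Let $\mu(E)\ge p'$ and let $u$ be given by (7).

*Step 1.* On a great circle, suppose that $u$ vanishes on a subset of $[t,t+h]$ of length at least $(1-\kappa)h$, where $0<h\le2\pi$. We claim that

$$u(t)\le2\sqrt{c_a\kappa}. \tag{8}$$

First let $h\le a/2$. Rescale so that the interval is $[0,1]$; then $u\le1$ on $|\zeta|\le2$. Let $F=\{u=0\}\cap[0,1]$. We may assume $0\notin F$ and $\kappa<1$. The function

$$W(\zeta)=\exp\Big(-\frac12\int_F\frac{ds}{s-\zeta}\Big)$$

is holomorphic off $F$. It has positive real part there, because the imaginary part of the integral lies in $(-\pi,\pi)$. On $|\zeta|=2$ the integral has modulus at most $1$, so $\operatorname{Re}W\ge e^{-1/2}\cos(1/2)>1/2$. The maximum principle on $\{|\zeta|<2\}\setminus F$ gives

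$$u(0)\le2W(0)\le2\exp\Big(-\frac12\int_\kappa^1\frac{ds}s\Big)=2\sqrt\kappa .$$

If $h>a/2$, apply this to $[t,t+a/2]$, where the exceptional proportion is at most $c_a\kappa$. This proves (8).

*Step 2.* Put $E_\delta=\{x\in S:u(x)\le\delta\}$. Let $\delta>0$, and let $\Gamma$ be a great circle not contained in $E_\delta$. Since $|P|^2$ is a trigonometric polynomial on $\Gamma$, the set $\Gamma\cap E_\delta$ is a finite union of disjoint closed arcs and points. At the initial point of each arc, $u=\delta$. By (8), a proportion at least $\delta^2/(4c_a)$ of each arc lies outside $E_0$.

Let $X,Y$ be independent with law $\mu$, and let $\Gamma$ be the great circle through them. Given $\Gamma$, the point $X$ is uniform on $\Gamma$. Since $Y\notin E_\delta$ implies $\Gamma\not\subset E_\delta$,

$$\mu(E_\delta\setminus E_0)\ge\frac{\delta^2}{4c_a}\,\mathbb P(X\in E_\delta,\ \Gamma\not\subset E_\delta)\ge\frac{\delta^2}{4c_a}\,\mu(E_\delta)\big(1-\mu(E_\delta)\big).$$

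*Step 3.* Choose $\delta$ with $\delta^2/(4c_a)=(p-p')/(p'(1-p))$. If $\mu(E_\delta)<p$, the last display gives $\mu(E_\delta)\ge p'+(p-p')$, a contradiction. So $\mu(E_\delta)\ge p$. Applying (3) to $E_\delta$ gives $u\le\alpha(p)+(1-\alpha(p))\delta$ on $S$. ∎

### A.2 Proof of Proposition 2.2

We use two classical theorems, written in the variable $\zeta$ rather than $e^{i\zeta}$.

- *Baernstein [2, Theorem A].* If $u$ is $2\pi$-periodic and subharmonic on $|\operatorname{Im}\zeta|<a$, then $u^\star(t+iy)=\sup_F\int_Fu(s+iy)\,ds$ is subharmonic for $0<t<\pi$, $|y|<a$. The supremum is over sets $F\subset[-\pi,\pi]$ of length $2t$.
- *Bremermann [4].* A continuous $2\pi$-periodic subharmonic function on $\mathbb C$ is, on each horizontal strip of finite height, a uniform limit of functions $\max_{j\le k}c_j\log|F_j|$. Here $c_j>0$, and the $F_j$ are entire and $2\pi$-periodic.

**Lemma 2.** *Let $u$ be continuous and $2\pi$-periodic on $|\operatorname{Im}\zeta|\le a$, subharmonic inside, with $0\le u\le1$. If $u$ vanishes on a subset of $[0,2\pi]$ of length at least $2\pi p$, then $u\le A(a,p)$ on $\mathbb R$.*

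*Proof.* Let $v=v_{a,p}$, $t_0=\pi(1-p)$ and $J=[t_0,\pi]$. On the rectangle $0\le t\le\pi$, $|y|\le a$, define

$$w(t+iy)=u^\star(t+iy)-\int_{-t}^tv(s+iy)\,ds .$$

This function is continuous, and Lipschitz in $t$. Differentiating twice shows that the integral is harmonic in the open rectangle minus $J$. Hence $w$ is subharmonic on that connected set. We also have the following facts.

- $w=0$ for $t=0$, and $w\le0$ for $|y|=a$.
- $y\mapsto w(\pi+iy)$ is convex on $[-a,0]$ and on $[0,a]$. Indeed, the mean over a period is convex for $u$ and affine for $v$ on these intervals.
- $w$ is constant on $J$. Indeed, $\{u>0\}$ has length at most $2t_0$ in a real period, and $v=0$ on $\pm J$.

Suppose that $M=\max w>0$. The strong maximum principle and these facts give $w=M$ on $J$, and $w<M$ on the rest of the open rectangle. Thus $\xi\mapsto M-w(t_0-\xi^2)$ is positive and superharmonic on a small half-disc $\{\operatorname{Re}\xi>0,\ |\xi|<\epsilon\}$. By Hopf's lemma it is at least $c\xi$ for small $\xi>0$. This says that $w(t_0)-w(t_0-s)\ge c\sqrt s$, contradicting the Lipschitz property.

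So $w\le0$. Taking $y=0$, dividing by $2t$ and letting $t\to0$ gives $\max_{\mathbb R}u\le v(0)$. ∎

**Upper bound.** Let $\mu(E)\ge1/\omega$ and $x\in S$. In polar coordinates, $\mu(E)$ is the average over unit vectors $y\perp x$ of

$$\int_0^{2\pi}\mathbf 1_E(x\cos t+y\sin t)\,|\sin t|^{d-2}dt\ \Big/\int_0^{2\pi}|\sin t|^{d-2}dt .$$

For some $y$ this ratio is at least $1/\omega$. Among sets of a given length, two equal arcs centered at $\pm\pi/2$ have the largest weight. So $E$ meets this great circle in a set of length at least $2\pi p_d$. Lemma 2 gives $u(x)\le A(a,p_d)$ for the function (7). Hence $\beta_*\le A(a,p_d)$. Note that $p_2=1/\omega$.

**Lower bound.** Extend $v=v_{a,p}$ outside the strip by $1+M(|\operatorname{Im}\zeta|-a)$. By reflection, $v$ is smooth up to the boundary lines, so the extension is subharmonic for large $M$.

Fix $\epsilon>0$. Bremermann's theorem, followed by truncation of a Fourier series, gives $c>0$ and a trigonometric polynomial $Q$ with

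$$c\log|Q|\le v+\epsilon\ \text{ on the strip},\qquad c\log|Q(0)|\ge v(0)-\epsilon .$$

Since $v$ is even, we may replace $Q(\zeta)$ by $Q(\zeta)Q(-\zeta)$ and $c$ by $c/2$. Then $Q(\zeta)=R(\cos\zeta)$ for a polynomial $R$. For $z\in\Omega$, the coordinate $z_1$ lies in the filled ellipse with semi-axes $\cosh a$ and $\sinh a$. So $z_1=\cos\zeta$ for some $\zeta$ with $|\operatorname{Im}\zeta|\le a$.

For $d=2$, take $p=1/\omega$, $P(z)=R(z_1)$ and $E=\{x_1\le\cos(\pi(1-p))\}$. For general $d$, use the construction with parameters $(2a,p_d)$, and take $P(z)=R(2z_1^2-1)$ and $E=\{|x_1|\le\sin(\pi p_d/2)\}$. In both cases $\mu(E)=1/\omega$, and

$$c\log\|P\|_\Omega\le1+\epsilon,\qquad c\log\|P\|_E\le\epsilon,\qquad c\log\|P\|_S\ge v(0)-\epsilon .$$

Now (3) gives $\beta_*\ge v(0)-2\epsilon$, and we let $\epsilon\to0$. The strict bounds $0<A<1$ follow from the strong maximum principle.

**Formula (4).** The map $\zeta\mapsto\operatorname{sn}^2(\mathbf K\zeta/\pi,k)$ sends the rectangle $(0,\pi)\times(0,a)$ onto the upper half-plane. There $v$ equals $0$ on $[s,1]$ and $1$ on $[k^{-2},\infty)$. By symmetry, its normal derivative vanishes on the other two intervals. The Schwarz–Christoffel integral in (4) maps the half-plane onto a rectangle with these four intervals as sides. On that rectangle $v$ is affine, which gives (4).

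**Limits.** Let $\varsigma=\sin(\pi p/2)$ and $G(\zeta)=2\operatorname{Re}\operatorname{arccosh}(\cos(\zeta/2)/\varsigma)\ge0$. This function is $2\pi$-periodic, vanishes on the slits, is harmonic elsewhere, and satisfies $G\ge|\operatorname{Im}\zeta|$. Therefore $v\le G/a$, and

$$A(a,p)\le(2/a)\log\cot(\pi p/4).$$

This proves the limits as $r\to0$ and as $\omega\to1$.

On the rectangle $|t|\le t_0$, $|y|\le a$, the maximum principle gives

$$1-v(t+iy)\le\sqrt2\,\cos\frac{\pi y}{4a}\,\cosh\frac{\pi t}{4a}\Big/\cosh\frac{\pi t_0}{4a}.$$

So $A(a,p)\to1$ as $a\to0$, which proves the limit as $r\to1$.

Finally, let $\Psi$ be the periodic harmonic function on the strip with the boundary values of $G$. By the maximum principle,

$$(\Psi-G)/\max\Psi\le1-v\le(\Psi-G)/\min\Psi.$$

As $p\to0$, the function $G-2\log(1/\varsigma)$ tends to $2\log|2\cos(\zeta/2)|$ at $0$, and uniformly on the boundary lines. This limit is subharmonic and not harmonic. Hence $\Psi(0)-G(0)$ has a positive limit, while $\Psi=2\log(1/\varsigma)+O(1)$. Since $A$ is monotone in $p$, we get $1-A(a,p)\asymp1/\log(e/p)$ on $(0,1)$, with constants depending only on $a$.

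The function $\theta\mapsto\mu\{|x_1|\le\sin\theta\}$ is concave on $[0,\pi/2]$ and has slope $O(\sqrt d)$. By Chebyshev's inequality it reaches $1/2$ at some $\theta=O(d^{-1/2})$. Thus $p_d\asymp1/(\omega\sqrt d)$ for $\omega\ge2$, and the last claim follows. ∎

## B. Spectral Estimates

### B.1 Proof of Proposition 2.1

For $0<q<1$, the Poisson kernel $(1-q^2)(1-2q\langle x,y\rangle+q^2)^{-d/2}$ has eigenvalue $q^m$ on harmonics of degree $m$. Its Taylor coefficients are a constant multiple of

$$\binom{m+d/2-1}{m}\Big(\frac{2q}{1+q^2}\Big)^m .$$

The binomial factor is at least $1$ and grows at most polynomially. For $q=e^{-2a}$ we have $2q/(1+q^2)=r$.

Under (A1), comparison of coefficients in (2) gives $\lambda_m\le Ce^{-2am}$. Under (A2), it gives $\lambda_m\ge q^m$ for each $q<e^{-2a}$ and all large $m$. Moreover, (2) then shows that every $\lambda_m$ is positive.

The positive eigenvalues of $T_\nu$ are those of $C_\nu$, and $C_\nu\preceq\omega C_\mu$. With $n=\lceil\log(1/\lambda)/(2a)\rceil$, (A1) therefore gives

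$$\mathrm{df}_\nu(\lambda)\le\sum_{m\le n}N_m+C\sum_{m>n}N_me^{-2a(m-n)}=\frac{2n^{d-1}}{(d-1)!}+O(n^{d-2}).\qquad∎$$

### B.2 Proof of the upper bound in Theorem 2.1

Let $\|f\|_\nu^2+\lambda\|f\|_H^2\le1$ and $s=\log(1/\lambda)\ge1$. The tensor feature map of (1) gives a representation

$$f(x)=\sum_m\sqrt{b_m}\,\langle w_m,x^{\otimes m}\rangle,\qquad\sum_m|w_m|^2=\|f\|_H^2\le1/\lambda .$$

Let $P$ be the sum of the terms with $m\le n:=\lceil s/\log(1/r)\rceil$. By Cauchy–Schwarz and (A1),

$$\|f-P\|_S^2\le\lambda^{-1}\sum_{m>n}b_m\le C,\qquad\|P\|_\Omega^2\le\lambda^{-1}\sum_{m\le n}b_mr^{-m}\le Cs/\lambda .$$

In particular $\|P\|_\nu\le C_1$ for a constant $C_1$. By Markov's inequality, the set $E=\{x\in S:|P(x)|\le2C_1s\}$ has $\nu(E)\ge1-1/(4s^2)$. Hence $\mu(E)\ge p':=(1-1/(4s^2))/\omega$.

Lemma 1 gives $\alpha(p')\le\beta_*+C/s$. By (3),

$$\|P\|_S\le(Cs/\lambda)^{\alpha(p')/2}(2C_1s)^{1-\alpha(p')}\le Cs\,\lambda^{-\alpha(p')/2}\le Cs\,\lambda^{-\beta_*/2}.$$

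The same bound follows for $\|f\|_S$. ∎

### B.3 Polynomials that approximate an indicator

**Lemma 3.** *Assume (A2). For each $\epsilon>0$ there is $C$ such that $\|P\|_H\le Ce^{\epsilon n}\|P\|_\Omega$ for all $n$ and all real polynomials $P$ of degree at most $n$.*

*Proof.* Let $P_m$, $m\le n$, be the harmonic components of $P$ on $S$. Let $G_m$ be the Gegenbauer polynomial of the sphere, normalized by $G_m(1)=1$. For real $\zeta$, the average of $P(x\cos\zeta+y\sin\zeta)$ over unit vectors $y\perp x$ equals $\sum_mG_m(\cos\zeta)P_m(x)$. Both sides are entire in $\zeta$. Taking $\zeta=ia$ and then the $L_2(\mu)$ norm in $x$, we obtain

$$\sum_{m\le n}G_m(\cosh a)^2\|P_m\|_\mu^2\le\|P\|_\Omega^2 .$$

Laplace's formula reads $G_m(\cosh a)=\mathbb E(\cosh a+V\sinh a)^m$, where $V$ is a coordinate of a uniform point of $S^{d-2}$. So $G_m(\cosh a)>0$ and $G_m(\cosh a)^{1/m}\to e^a$. By Proposition 2.1, $\lambda_mG_m(\cosh a)^2\ge ce^{-2\epsilon m}$ for all $m$. The claim follows from $\|P\|_H^2=\sum_m\|P_m\|_\mu^2/\lambda_m$. ∎

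The next lemma replaces the bump functions of the usual lower bounds, which do not exist in a space of analytic functions.

**Lemma 4.** *Assume (A2), and let $0<\gamma<\beta_*$. There are a closed set $E\subset S$ with $\mu(E)>1/\omega$, a nonempty open set $U\subset S\setminus E$, constants $t\in(0,1)$ and $C$, and real polynomials $Q_n$, $n\ge1$, such that*

$$\|Q_n\|_E\le t^{\gamma n},\qquad\|1-Q_n\|_U\le t^{\gamma n},\qquad\|Q_n\|_H\le Ct^{-(1-\gamma)n}.$$

*Proof.* By Lemma 1, $\alpha(p)>\gamma$ for some $p>1/\omega$. So (3) fails with exponent $\gamma$ for some $P$ and some closed $E$ with $\mu(E)>1/\omega$.

It still fails for $P(z)\overline{P(\bar z)}$, since $\Omega$ is invariant under conjugation. We may therefore take $P$ real, with $\|P\|_S=P(x_0)=1$ for some $x_0\in S$. Then $\|P\|_\Omega\ge1$ and $\|P\|_\Omega^\gamma\|P\|_E^{1-\gamma}<1$. Hence there is $t\in(0,1)$ with

$$\|P\|_E<t^\gamma,\qquad\|P\|_\Omega<t^{-(1-\gamma)} .$$

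We flatten $P$ near $x_0$ with the standard binomial amplification polynomial

$$\Phi_n(w)=\sum_{0\le j\le\kappa n}\binom nj(1-w)^jw^{n-j},\qquad 0<\kappa<1.$$

For $\theta,\delta\in(0,1)$ and $M>0$, the binomial theorem gives

$$|\Phi_n(w)|\le\big[\theta^{-\kappa}(M+\theta(1+M))\big]^n\quad\text{if }|w|\le M,$$

$$|1-\Phi_n(w)|\le(3\delta^\kappa)^n\quad\text{if }|1-w|\le\delta .$$

Choose $\theta$, and then $\kappa$, so small that the bracket is less than $t^\gamma$ for $M=\|P\|_E$, and less than $t^{-(1-\gamma)}$ for $M=\|P\|_\Omega$. Then choose $\delta<1-\|P\|_E$ with $3\delta^\kappa\le t^\gamma$.

Put $Q_n=\Phi_n(P)$ and $U=\{x\in S:|1-P(x)|<\delta\}$. The first two bounds hold by construction. The third follows from Lemma 3, because $\deg Q_n\le n\deg P$ and the inequality for the bracket is strict. ∎

**Lower bound in Theorem 2.1.** Write $\mu_E$ and $\mu_U$ for the normalized restrictions of $\mu$ to $E$ and $U$. Take $\nu=\mu_E\in\mathcal W_\omega$, and choose $n\ge1$ with $t^{2n}\le\lambda<t^{2n-2}$. Then $\|Q_n\|_\nu^2+\lambda\|Q_n\|_H^2\le C\lambda^\gamma$ and $\|Q_n\|_S\ge1-t^\gamma$. By (5), $\Lambda_\nu(\lambda)\ge c\lambda^{-\gamma}$. ∎

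## C. Statistical Bounds

For $f=\sum_ia_ie_i\in L_2(\nu)$, put $\|f\|_{(\beta)}^2=\sum_ia_i^2\eta_i^{-\beta}$. The source condition says that $f_\rho$ has such an expansion, with $\|f_\rho\|_{(\beta)}^2\le B$.

### C.1 Proof of Theorem 3.1

Write $\lambda=\lambda_\ell$. Let $\Lambda$ be the upper bound in Theorem 2.1. Let $D\ge1$ be an upper bound for $\mathrm{df}_\nu(\lambda)$ on $\mathcal W_\omega$, with $D=O(\log(\ell)^{d-1})$. In both cases of the theorem, $\Lambda D/\ell\to0$. All estimates below are uniform in $\rho$.

**Error decomposition.** Write $f_\rho=\sum_ia_ie_i$, and put

$$f_\lambda=(C_\nu+\lambda)^{-1}\int K_xf_\rho(x)\,d\nu(x)=\sum_i\frac{\eta_ia_i}{\eta_i+\lambda}e_i,\qquad R_\lambda=f_\rho-f_\lambda .$$

Since $\beta\le2$,

$$\lambda^2\|(C_\nu+\lambda)^{-1/2}f_\lambda\|_H^2=\sum_i\frac{\lambda^2\eta_ia_i^2}{(\eta_i+\lambda)^3}\le\sum_i\frac{\lambda^2a_i^2}{(\eta_i+\lambda)^2}=\|R_\lambda\|_\nu^2\le B\lambda^\beta. \tag{9}$$

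Let $\xi_i=y_i-f_\rho(x_i)$ and $\phi_i=(C_\nu+\lambda)^{-1/2}K_{x_i}$. Then $\|\phi_i\|_H^2\le\Lambda$ and $\mathbb E\|\phi_i\|_H^2\le D$. Define

$$\Delta=\Big\|\frac1\ell\sum_i\phi_i\otimes\phi_i-\mathbb E\,\phi_1\otimes\phi_1\Big\|_{\mathrm{HS}},\qquad Z=\frac1\ell\sum_i\xi_i\phi_i,\qquad Y^2=\frac1\ell\sum_iR_\lambda(x_i)^2 .$$

With $\hat C=\ell^{-1}\sum_iK_{x_i}\otimes K_{x_i}$, the normal equations give

$$f_{\mathbf z,\lambda}-f_\lambda=(\hat C+\lambda)^{-1}\Big[\frac1\ell\sum_i\xi_iK_{x_i}+\frac1\ell\sum_iR_\lambda(x_i)K_{x_i}-\lambda f_\lambda\Big].$$

If $\Delta<1$, then $\hat C+\lambda\succeq(1-\Delta)(C_\nu+\lambda)$. Cauchy–Schwarz on the sample gives $\|(\hat C+\lambda)^{-1/2}\ell^{-1}\sum_iR_\lambda(x_i)K_{x_i}\|_H\le Y$. Also $\|f\|_\nu\le\|(C_\nu+\lambda)^{1/2}f\|_H$ for $f\in H$. Together with (9), these facts yield

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\nu\le\frac{\|Z\|_H+Y+2\sqrt{B\lambda^\beta}}{1-\Delta}\qquad\text{if }\Delta<1. \tag{10}$$

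**Moments.** By independence,

$$\mathbb E\Delta^2\le\Lambda D/\ell\to0,\qquad\mathbb EY^2\le B\lambda^\beta,\qquad\mathbb E\|Z\|_H^2\le\sigma^2D/\ell .$$

By Markov's inequality and (10), the squared error is $O_P(\lambda^\beta+D/\ell)$. In case (b) this is $O_P(\log(\ell)^{d+2}\ell^{-\beta/\beta_*})$, which proves (b).

**The constant in (a).** Take for $D$ the bound in Proposition 2.1. Then $D\to\infty$ and $\sigma^2D/\ell\sim\mathcal R_\ell$.

The vectors $\xi_i\phi_i$ are independent and centered. Moreover $\mathbb E\langle\phi_1,\phi_2\rangle_H^2=\sum_i\eta_i^2/(\eta_i+\lambda)^2\le D$. Hence

$$\operatorname{Var}\|Z\|_H^2\le\frac{\mathbb E\|\xi_1\phi_1\|_H^4}{\ell^3}+\frac{2\,\mathbb E\langle\xi_1\phi_1,\xi_2\phi_2\rangle_H^2}{\ell^2}\le\frac{12\sigma^2L^2\Lambda D}{\ell^3}+\frac{2\sigma^4D}{\ell^2}=o\Big(\frac{D^2}{\ell^2}\Big).$$

So $\|Z\|_H^2\le(1+o_P(1))\mathcal R_\ell$. Since $\lambda^\beta=1/\ell=o(\mathcal R_\ell)$, the first assertion of (a) follows from (10).

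**Exponential confidence in (a).** We use the following inequality [5, Proposition 2]. Let $V_i$ be i.i.d. vectors in a separable Hilbert space with $\mathbb E\|V_1-\mathbb EV_1\|^m\le\frac12m!\,s^2M^{m-2}$ for all $m\ge2$. Then, for $\tau\ge1$, with probability at least $1-2e^{-\tau}$,

$$\Big\|\frac1\ell\sum_iV_i-\mathbb EV_1\Big\|\le2\tau\Big(\frac M\ell+\frac s{\sqrt\ell}\Big).$$

The hypothesis holds in particular if $\|V_1\|\le M/2$ and $\mathbb E\|V_1\|^2\le s^2$.

We first show that $R_\lambda$ is bounded. Expansion in the eigenbasis gives

$$\|f_{t/2}-f_t\|_\nu^2+t\|f_{t/2}-f_t\|_H^2\le\|R_{t/2}\|_\nu^2\le Bt^\beta .$$

By Theorem 2.1, $\|f_{t/2}-f_t\|_S\le Ct^{(\beta-\beta_*)/2}\log(1/t)$ for $t\le e^{-1}$. Summing over $t=2^{-j}\lambda$, $j\ge0$, gives $\|R_\lambda\|_{L_\infty(\nu)}\le C$.

Now apply the inequality to $\phi_i\otimes\phi_i$, to $\xi_i\phi_i$ and to $R_\lambda(x_i)^2$. With probability at least $1-6e^{-\tau}$,

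$$\Delta\le2\tau\Big(\frac{2\Lambda}\ell+\sqrt{\frac{\Lambda D}\ell}\Big),\qquad\|Z\|_H\le2\tau\Big(\frac{L\sqrt\Lambda}\ell+\sigma\sqrt{\frac D\ell}\Big),\qquad Y^2\le\frac{C\tau}\ell .$$

Fix $0<c<(1-\beta_*/\beta)/2$. For $\tau\le\ell^c$ and large $\ell$ we get $\Delta\le1/2$. Then (10) gives

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\nu^2\le C\tau^2D/\ell, \tag{11}$$

which completes the proof. ∎

### C.2 Proof of Theorem 3.2

**Part (a).** We use the classical Gaussian prior argument, with $\nu=\mu$ and noise $\mathcal N(0,\sigma^2)$. Fix $\epsilon\in(0,1)$ and let $n=\lfloor(1-\epsilon)\log(\ell)/(2a\beta)\rfloor$. Let $\psi_1,\dots,\psi_M$ be an orthonormal basis of harmonics of degree at most $n$. Then $\sum_j\psi_j^2=M$ on $S$, and $\sigma^2M/\ell\sim(1-\epsilon)^{d-1}\mathcal R_\ell$. Proposition 2.1 gives $\min_{m\le n}\lambda_m^\beta\ge c\ell^{-1+\epsilon/2}$.

Draw $\theta\sim\mathcal N(0,\ell^{-1}\log(\ell)I_M)$ and put $f_\rho=\sum_j\theta_j\psi_j$. With probability tending to $1$, we have $|\theta|^2\le2M\log(\ell)/\ell$. On this event $\|f_\rho\|_{(\beta)}$ and $\|f_\rho\|_S$ tend to $0$. So $\rho\in\mathcal G_{\omega,\beta}$ with prior probability tending to $1$.

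The empirical Gram matrix $\hat\Sigma$ of the $\psi_j$ satisfies $\mathbb E\|\hat\Sigma-I\|_{\mathrm{HS}}^2\le M^2/\ell\to0$. The posterior law of $\theta$ is Gaussian. With probability tending to $1$, its covariance satisfies

$$\Big(\frac{\ell}{\sigma^2}\hat\Sigma+\frac{\ell}{\log\ell}I\Big)^{-1}\succeq\frac{(1-\epsilon)\sigma^2}{\ell}I .$$

By Anderson's inequality, among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So every ball of squared radius $(1-\epsilon)^2\sigma^2M/\ell$ has posterior mass at most $\mathbb P(\chi_M^2\le(1-\epsilon)M)$, which tends to $0$.

Projecting an estimator onto the span of the $\psi_j$ does not increase its error. Its squared error is therefore at least $(1-\epsilon)^2\sigma^2M/\ell$ with probability tending to $1$, uniformly over estimators. Taking $\epsilon$ small proves (a).

**A common construction for (b) and (c).** Choose $\gamma\in(\beta,\beta_*)$ so close to $\beta_*$ that

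$$\beta/\gamma<\beta/\beta_*+\varepsilon/2,\qquad\beta_*/\gamma-1<(1-\beta_*)\varepsilon/2. \tag{12}$$

Take $E,U,t,Q_n$ from Lemma 4, and put

$$q=\frac1{\ell\log\ell},\qquad\nu=(1-q)\mu_E+q\mu_U .$$

For large $\ell$, we have $\nu\in\mathcal W_\omega$. The event $\mathcal E$ that no input falls in $U$ has probability at least $1-1/\log\ell$.

Hölder's inequality gives $\|f\|_{(\beta)}\le\|f\|_\nu^{1-\beta}\|f\|_H^\beta$ for $f\in H$. Since $|Q_n-\mathbf 1_U|\le t^{\gamma n}$ holds $\nu$-almost everywhere,

$$\|Q_{n+1}-Q_n\|_{(\beta)}\le Ct^{\gamma(1-\beta)n-(1-\gamma)\beta n}=Ct^{(\gamma-\beta)n}.$$

Let $k$ be the least integer with $t^{\gamma k}\le\sqrt q$, so that $t^k\asymp q^{1/(2\gamma)}$. Then $\|Q_k\|_\nu\le2\sqrt q\le Ct^{\gamma k}$, and hence $\|Q_k\|_{(\beta)}\le Ct^{(\gamma-\beta)k}$. Also $Q_n\to\mathbf 1_U$ in $L_2(\nu)$. Summing the increments over $n\ge k$ gives

$$\|\mathbf 1_U-Q_k\|_{(\beta)}+\|\mathbf 1_U\|_{(\beta)}\le Cq^{(1-\beta/\gamma)/2}.$$

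Put $h=c_0q^{-(1-\beta/\gamma)/2}$, with $c_0>0$ small and independent of $\ell$. Then

$$\|h\mathbf 1_U\|_{(\beta)}^2\le B,\qquad\|h(Q_k-\mathbf 1_U)\|_{(\beta)}^2\le B,\qquad h^2q=c_0^2\,q^{\beta/\gamma}. \tag{13}$$

**Part (b).** Draw $s$ uniformly from $[-h,h]$, and let $y=s\mathbf 1_U(x)$. By (13), all these distributions belong to $\mathcal G^+_{\omega,\beta}$. On $\mathcal E$, the sample does not depend on $s$. Whenever the error is finite,

$$\|f_{\mathbf z}-s\mathbf 1_U\|_\nu^2\ge q\Big(\int f_{\mathbf z}\,d\mu_U-s\Big)^2 .$$

For fixed inputs in $\mathcal E$, the right side is less than $qh^2/\log(\ell)^2$ with probability at most $1/\log\ell$ over $s$. So, for each estimator, some $s$ gives a squared error of at least $qh^2/\log(\ell)^2$ with probability at least $1-2/\log\ell$. By (12) and (13), this error exceeds $\ell^{-\beta/\beta_*-\varepsilon}$ for large $\ell$.

**Part (c).** Let $y=f_\rho(x)$ with $f_\rho=h(Q_k-\mathbf 1_U)$. We have $\|f_\rho\|_{L_\infty(\nu)}\le h\sqrt q\to0$. So (13) shows that $\rho\in\mathcal G_{\omega,\beta}$ for large $\ell$.

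On $\mathcal E$, the function $hQ_k\in H$ interpolates the data. Comparing values of the RLS objective gives $\|f_{\mathbf z,\lambda}\|_H\le\|hQ_k\|_H$ for every $\lambda>0$. Thus $g=f_{\mathbf z,\lambda}-hQ_k$ satisfies

$$\|g\|_H^2\le Ch^2q^{1-1/\gamma},\qquad\|f_{\mathbf z,\lambda}-f_\rho\|_\nu^2=(1-q)\|g\|_{\mu_E}^2+q\|g+h\|_{\mu_U}^2 .$$

Let $\delta=\ell^{-\varepsilon/2}$, and suppose that the squared error is at most $\delta h^2q$ for some $\lambda$. For large $\ell$, this implies

$$\|g\|_{\mu_E}^2\le2\delta h^2q,\qquad\|g\|_S\ge\|g\|_{\mu_U}\ge h/2 .$$

Apply Theorem 2.1 to $\mu_E\in\mathcal W_\omega$ with the parameter $\lambda'=\delta q^{1/\gamma}$. We obtain

$$\frac{h^2}4\le\Lambda_{\mu_E}(\lambda')\big(\|g\|_{\mu_E}^2+\lambda'\|g\|_H^2\big)\le Ch^2\,\delta^{1-\beta_*}q^{1-\beta_*/\gamma}\log(\ell)^2 .$$

By (12), the right side is $o(h^2)$, and it does not depend on $\lambda$ or on the sample. This is a contradiction for large $\ell$. Therefore, on $\mathcal E$, the squared error exceeds $\delta h^2q\ge\ell^{-\beta/\beta_*-\varepsilon}$ for all $\lambda>0$ simultaneously. ∎

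### C.3 Proof of Corollary 3.1

In case (i), (A1) holds for every $r$. By Proposition 2.2, we may choose $r$ with $\beta_*<\beta$. Under the hypothesis of (i), [16, Proposition 3.2] gives

$$\mathrm{df}_\nu(\lambda)\le C\big(\log(1/\lambda)/\log\log(1/\lambda)\big)^{d-1}$$

for small $\lambda$. This is uniform on $\mathcal W_\omega$, because $\mathrm{df}_\nu(\lambda)\le\mathrm{df}_\mu(\lambda/\omega)$. Use this bound as $D$ in (11).

In case (ii), (A2) holds for every $r<1$, and Theorem 3.2(b) requires only (A2). The claim follows because $\beta_*\to1$ as $r\to1$. ∎
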